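# Two Observed Variables Make Mixtures of All Trees Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mixture of All Trees (MoAT) averages the tree-shaped graphical models on $n$ variables and still has a likelihood computable in polynomial time. Selvam, Zhang and Van den Broeck (2023) proved that semiring queries on this model, which are marginals with possibly negative parameters, are NP-hard. We give a proof of a few lines. With all parameters in $\{-1,0,1\}$, a query that fixes two variables equals a known multiple of the number of Hamiltonian paths between them, so nothing has to be estimated or rounded. One interpolation step then shows that ordinary marginal probabilities are #P-hard to compute, a case that the original theorem does not cover.

## 1 INTRODUCTION

Tree-shaped graphical models support fast exact inference, but each one captures only $n-1$ direct dependencies. A natural remedy is to average over every spanning tree while sharing parameters among the trees. This gives the ensembles of trees of Meilă and Jaakkola (2000), studied as Mixtures of All Trees (MoAT) by Selvam et al. (2023). The Matrix Tree Theorem makes the likelihood of a complete assignment tractable. The question is whether variables can also be summed out efficiently.

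The main hardness theorem of Selvam et al. (2023, Theorem 1) states that such sums are NP-hard when parameters may be negative. Theirs is the only earlier proof we know of. It takes three lemmas and a corollary. Hamiltonian path is first reduced to finding a spanning tree with a prescribed leaf set. The likelihood is then bounded from both sides in terms of an exponentially small parameter, and rounded to a count of trees. Finally, exponentially many such counts are combined by inclusion-exclusion, with a bound on the accumulated error.

In this work, we replace these steps by one exact identity. We choose parameters for which summing out a variable cancels every tree in which that variable is a leaf. When all but two variables are summed out, only paths remain.

The combinatorial ingredients are known. That a spanning tree with two leaves is a Hamiltonian path is also the starting point of Selvam et al. (2023). Summing over signs to force even degrees is the device behind the high-temperature expansion of the Ising model (van der Waerden, 1941). Björklund et al. (2017) sieve Hamiltonian paths out of directed spanning trees by inclusion-exclusion. Closest to our calculation, Arvind et al. (2025) obtain exponential-time algorithms by weighting spanning trees with their degree monomials and cancelling the non-Hamiltonian ones, using among others sums over $\pm1$ substitutions. Our contribution is to observe that this sieve is itself a MoAT query, and that it can be recovered from the marginals of valid MoAT distributions.

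Section 2 recalls the model and its queries. Section 3 proves the theorem of Selvam et al. and then extends it to marginal probabilities.

## 2 THE MoAT MODEL

Let $V=\{1,\dots,n\}$ with $n\ge 3$, and let $X_1,\dots,X_n$ be binary variables whose two values we label $-1$ and $1$. For a graph $G$ on $V$, let $\mathsf{ST}(G)$ be its set of spanning trees, which is empty if $G$ is disconnected.

A MoAT model consists of edge weights $w_{uv}\ge0$, univariate tables $P_v$ and pairwise tables $P_{uv}$ on the complete graph $K_n$. Its likelihood function is

$$
p(\mathbf x)=\frac1Z\sum_{T\in\mathsf{ST}(K_n)}\ \prod_{v\in V}P_v(x_v)\prod_{uv\in T}w_{uv}\,\frac{P_{uv}(x_u,x_v)}{P_u(x_u)P_v(x_v)},
\tag{1}
$$

where $Z=\sum_{T\in\mathsf{ST}(K_n)}\prod_{uv\in T}w_{uv}$. Parameters are rational numbers written in binary, and the denominators in (1) must be nonzero.

We call the parameters *valid* if every $P_v$ is a probability distribution and every $P_{uv}$ is a probability distribution with marginals $P_u$ and $P_v$. In that case $p$ is a mixture of tree distributions, all with univariate marginals $P_v$.

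**Definition 1** (Semiring queries; Selvam et al., 2023). Given a MoAT model and an assignment $\mathbf e$ to some of its variables, a *semiring query* asks for

$$
f(\mathbf e)=\sum_{\mathbf z}p(\mathbf z,\mathbf e),
$$

where $\mathbf z$ ranges over the assignments to the other variables. The parameters need not be valid. When they are, $f(\mathbf e)$ is the *marginal probability* of $\mathbf e$.

The original reduction relies on this freedom: its univariate tables have entries $\epsilon$ and $-1$, so they are neither nonnegative nor normalized.

## 3 ON THE HARDNESS OF SEMIRING QUERIES AND MARGINALS

Throughout this section, $G$ is a simple undirected graph on $V$ with adjacency matrix $A$, and $s\ne t$ are two of its vertices. Let $H_{st}$ be the number of Hamiltonian paths of $G$ from $s$ to $t$. Deciding whether $H_{st}>0$ is NP-complete (Garey and Johnson, 1979, problem GT39). The evidence is always

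$$
\mathbf e=(X_s=1,\ X_t=1).
$$

### 3.1 On the Hardness of Semiring Queries

**Theorem 1** (Selvam et al., 2023). Answering semiring queries on MoAT models is NP-hard.

*Proof.* Given $G$, $s$ and $t$, set

- $w_{uv}=1$,
- $P_v(a)=1$,
- $P_{uv}(a,b)=A_{uv}\,ab$,

for all $u\ne v$ and $a,b\in\{-1,1\}$. A tree that uses a non-edge of $G$ contributes $0$ to the sum in (1). A tree $T\in\mathsf{ST}(G)$ contributes $\prod_{uv\in T}x_ux_v=\prod_v x_v^{\deg_T v}$. Fixing $x_s=x_t=1$ and summing over the other variables gives

$$
Z f(\mathbf e)=\sum_{T\in\mathsf{ST}(G)}\ \prod_{v\ne s,t}\bigl(1+(-1)^{\deg_T v}\bigr).
$$

If $T$ has a leaf other than $s$ and $t$, the factor of that leaf is $0$. Otherwise $T$ is a path from $s$ to $t$ through all vertices, and each of its $n-2$ factors is $2$. Hence

$$
Z f(\mathbf e)=2^{n-2}H_{st}.
\tag{2}
$$

Since $Z>0$, we have $f(\mathbf e)\neq0$ if and only if $G$ has a Hamiltonian path from $s$ to $t$. $\square$

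The proof shows that merely testing $f(\mathbf e)\ne0$ is NP-hard under many-one reductions, even with parameters in $\{-1,0,1\}$ and two observed variables.

### 3.2 On the Hardness of Marginal Probabilities

Selvam et al. (2023) offer Theorem 1 as evidence that marginals are hard, and leave open whether an algorithm could exploit the values of valid parameters. Equation (2) settles this too, because the signed query is the top coefficient of a polynomial that marginals evaluate.

We use the fact that counting the Hamiltonian cycles of an undirected graph is #P-complete (see Dyer et al., 1998). For any fixed $s$, that count equals $\frac12\sum_{t\ne s} A_{st}H_{st}$. So computing $H_{st}$ is #P-hard under polynomial-time Turing reductions.

**Theorem 2.** Computing marginal probabilities of MoAT models with valid parameters is #P-hard. This holds even with binary variables, unit edge weights, strictly positive tables and two observed variables.

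*Proof.* For rational $0<\rho<1$, set

- $w_{uv}=1$,
- $P_v(a)=\frac12$,
- $P_{uv}(a,b)=\frac14(1+\rho A_{uv}\,ab)$.

Each pairwise table is positive and has all row and column sums equal to $\frac12$, so the parameters are valid. Cayley's formula gives $Z=n^{n-2}$. If $f_\rho(\mathbf e)$ denotes the marginal probability of $\mathbf e$, then by (1),

$$
g(\rho):=2^n n^{n-2}f_\rho(\mathbf e)
=\sum_{\mathbf x:\,x_s=x_t=1}\ \sum_{T\in\mathsf{ST}(K_n)}\ \prod_{uv\in T}\bigl(1+\rho A_{uv}x_ux_v\bigr).
$$

Every tree has $n-1$ edges, so $g$ is a polynomial of degree at most $n-1$ with integer coefficients. The coefficient of $\rho^{n-1}$ comes from taking the second term of every factor. It is therefore the sum evaluated in (2), namely $2^{n-2}H_{st}$. Querying the $n$ marginals at $\rho=\frac12,\frac13,\dots,\frac1{n+1}$ and interpolating yields this coefficient, and hence $H_{st}$, in polynomial time. $\square$

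For example, if $G$ is a triangle, the tree with $s$ and $t$ as its ends contributes $2+2\rho^2$ to $g$, and each of the other two trees contributes $2+2\rho$. Thus $g(\rho)=6+4\rho+2\rho^2$, and the top coefficient gives $H_{st}=1$.

Interpolation is a standard tool in counting reductions (Valiant, 1979), and here it keeps every parameter to $O(\log n)$ bits. With $O(n\log n)$ bits, a single marginal determines $H_{st}$. Indeed, let $N=2^n n!$. The integer $N^{n-1}g(1/N)$ is congruent to $2^{n-2}H_{st}$ modulo $N$, and $0\le 2^{n-2}H_{st}<N$.

The number of observed variables in Theorem 2 cannot be lowered, since the marginal of a single variable $X_v$ is the input table $P_v$.

## 4 CONCLUSION

Semiring queries on MoAT are hard because summing out a signed variable removes the trees in which it is a leaf. The resulting identity also shows that exact inference in valid models is #P-hard for pairwise marginals. Theorem 2 concerns exact values only, so it is consistent with estimating marginals by sampling, as Selvam et al. (2023) do.
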